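# Addressing Label Shift under Unknown Additive Noise: A Three-Halves Threshold for Bounded Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study true-risk minimization when the test data at each node undergo both label shift and additive noise of unknown law. Clean features lie in the unit ball, and every class has test probability at least $q_{\min}$. The noise is independent of the clean example and has norm at most $s$. Let $\mu$ be the separation of the class-conditional distributions in max-sliced Wasserstein distance, and let $\gamma=\mu q_{\min}$. A perturbation argument leaves an error of order $s/\mu$ in the label proportions, whatever the sample size. We prove that the error surviving unlimited data is at most $\exp(-e^{c\gamma/s})$ when $s\le c\gamma$, and is zero when $s\le c\gamma^{3/2}$. In the latter range, a minimum-distance estimator converges at rate $n^{-1/2}$, uniformly over class-conditionals, noise laws and dimensions. Two-class examples show that neither the exponent $3/2$ nor the double exponential can be improved. They also show that the worst-case constant in the $n^{-1/2}$ rate is doubly exponential. Below the threshold and for analytic losses, we minimize the overall true risk at rate $n^{-1/2}$, with an instance-dependent constant and without test labels or noise samples.

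## 1 Introduction

Label shift methods assume that $p(x\mid y)$ is the same at training and test time. Under this assumption, unlabeled test data determine the ratio $p^{\rm te}(y)/p^{\rm tr}(y)$ whenever the class-conditionals are linearly independent (Lipton et al., 2018; Garg et al., 2020). Wu et al. (2025) estimate this ratio at each node with their entropy-regularized method VRLS. They then minimize the overall true risk by importance weighted empirical risk minimization (IW-ERM).

A change of sensor breaks the assumption. Wu et al. examine this experimentally by corrupting test images at random, without regard to their labels. They leave ratio estimation under such *relaxed label shift* (Garg et al., 2023) as future work. General robustness guarantees treat the corruption as misspecification, and contain a term that does not decrease with the sample size (Azizzadenesheli et al., 2019; Lecestre, 2025).

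We ask how much of this term is necessary for a basic nonparametric corruption: independent additive noise with an arbitrary unknown law. Label shift reweights a distribution, and noise convolves it. The question is how closely one operation can imitate the other. We answer it for bounded features, bounded noise and test priors bounded away from zero. No anchor points, calibrated predictor, densities, or centering of the noise are needed.

The contributions are the following.

- **Exact recovery.** For $s\le c\gamma^{3/2}$, the ratio is globally identifiable and can be estimated at a dimension-free rate $n^{-1/2}$. For all $s\le c\gamma$, the error decreases polynomially in $n$ down to a floor of at most $\exp(-e^{c\gamma/s})$ (Theorem 5.1).
- **Matching lower bounds.** For two classes in the worst case, the threshold, the floor and the polynomial exponent have the correct order. The constant in the $n^{-1/2}$ rate must be doubly exponential (Theorem 5.2).
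- **True risk.** Below the threshold and for analytic losses, IW-ERM with a learned augmentation has excess true risk $O(n^{-1/2})$. Each node may have its own prior and noise law (Theorem 5.3).

**Table 1.** Worst-case distance between two priors that explain the same test distribution, for two classes, $q_{\min}=1/4$ and small $\mu$.

| Noise level | Ambiguity with unlimited data |
|---|---|
| $s\le c\mu^{3/2}$ | $0$ |
| $C\mu^{3/2}\le s\le c\mu$ | $\exp(-e^{\Theta(\mu/s)})$ |
| $s\ge c\mu$ | $\Theta(1)$ |

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

## 2 Density Ratio Estimation and IW-ERM under Feature Noise

**Density ratio estimation.** Let $P_1,\dots,P_m$ be the class-conditional laws on $\mathbb R^d$, with $m\ge2$. For $v\in\mathbb R^m$, write $P_v=\sum_yv_yP_y$. A test point is $X+Z$, where $Y\sim q$, $X\mid Y\sim P_Y$, and $Z\sim\nu$ is independent of $(X,Y)$. Its law is
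$$Q=P_q*\nu .$$
A node holds at least $n$ independent samples from each $P_y$ and from $Q$. Their empirical laws are $\hat P_y$ and $\hat Q$. None of $P_y$, $q$, $\nu$ is known. Training label frequencies are observed, so estimating the density ratio amounts to estimating $q$.

For a signed measure $\sigma$ of total mass zero, define
$$\|\sigma\|_W=\sup_{\|u\|=1}\ \sup_{\mathrm{Lip}(g)\le1}\Big|\int g(u^\top x)\,d\sigma\Big|,\qquad \|\sigma\|_*=\sup_{\|u\|=1,\ b\in\mathbb R}\Big|\int(u^\top x-b)_+\,d\sigma\Big| .$$
The first is the max-sliced Wasserstein norm. The second is the largest discrepancy seen by one ReLU unit. For a measure on $\mathbb R$, write $M_\sigma(z)=\int e^{zx}d\sigma(x)$.

**Importance weighted ERM.** Reweighting the training loss by the density ratio corrects a pure change of prior (Shimodaira, 2000; Lipton et al., 2018). With noise, even the true ratio is insufficient. Take $X=Y\in\{-1,1\}$, $Z=s$, squared loss and affine predictors. IW-ERM returns $h(x)=x$, with test risk $s^2$, while $h(x)=x-s$ has risk zero. The effect of the noise must therefore be learned too.

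## 3 Noise Matching: Joint Estimation of Ratio and Noise

Consider the classes $X=\pm1$, with test probabilities $q_\pm$ and noise of level $s<1$. Then $M_Q(z)=(q_+e^z+q_-e^{-z})M_\nu(z)$. On the line $\operatorname{Im}z=\pi/2$, the factor $M_\nu$ has positive real part. Hence $M_Q$ has exactly one zero on this line, at real part $\frac12\log(q_-/q_+)$. Noise changes the moments of $Q$, but cannot move this zero.

For general class-conditionals, zeros may be shared by all classes or coincide with zeros of the noise. Our estimator does not locate them. It fits the prior and the noise together.

> **Algorithm 1: Noise-matched ratio estimation**
>
> **Input:** $\hat P_1,\dots,\hat P_m$, $\hat Q$, and the bounds $q_{\min}$, $s$.
>
> 1. Choose $(\hat q,\hat\nu)$ to minimize $\|\hat P_{q'}*\nu'-\hat Q\|_*$ over priors $q'$ with $\min_yq'_y\ge q_{\min}$ and laws $\nu'$ on the ball of radius $s$.
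> 2. Return $\hat\nu$ and the ratio $\hat r(y)=\hat q_y/\hat p^{\rm tr}(y)$, where $\hat p^{\rm tr}$ denotes the training label frequencies.

The minimum exists by compactness. An alternative would be to train a predictor whose confusion matrix is unaffected by small noise. The next proposition shows that this can be impossible. It also shows that independence between noise and label is needed.

**Proposition 3.1.** *Let $P_1$ and $P_2$ have densities $1/2$ and $(1+\cos\pi x)/2$ on $[-1,1]$. The following hold for every $s>0$.*

*(a) If $f$ is bounded and measurable, and $\int f(x+z)\,dP_y(x)=c_y$ for all $|z|\le s$ and $y=1,2$, then $c_1=c_2$.*

*(b) If each class may have its own noise law on $[-s,s]$, the prior $(1/2,1/2)$ is not identifiable.*

The proof is in Appendix B.

## 4 Noise Matching for Multi-Node Environments

Suppose node $k\in[K]$ has class-conditionals $P_{k,y}$, test prior $q_k$ and noise law $\nu_k$. These need not agree across nodes. The overall true risk of $h\in\mathcal H$ is
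$$\mathcal R(h)=\sum_{k=1}^K\sum_{y=1}^m q_{k,y}\int\ell(h(x),y)\,d(P_{k,y}*\nu_k)(x).$$

> **Algorithm 2: IW-ERM with learned augmentation**
>
> 1. Each node runs Algorithm 1 on its own data and obtains $(\hat r_k,\hat\nu_k)$.
> 2. The nodes jointly minimize
> $$\hat{\mathcal R}(h)=\sum_{k=1}^K\frac1{n_k^{\rm tr}}\sum_{i=1}^{n_k^{\rm tr}}\hat r_k(y_{k,i})\,\mathbb E_{Z\sim\hat\nu_k}\,\ell\big(h(x_{k,i}+Z),y_{k,i}\big).$$

Here $(x_{k,i},y_{k,i})$ are the $n_k^{\rm tr}$ training examples of node $k$. The first step needs no communication. The second minimizes a sum of local losses, so samples stay on their nodes.

## 5 Ratio Estimation Bounds and Risk Rates

**Assumption 5.1 (Boundedness).** Almost surely, $\|X\|\le1$ and $\|Z\|\le s$, where $0<s\le1$.

**Assumption 5.2 (Separation).** There are $\mu,q_{\min}>0$ such that $\min_yq_y\ge q_{\min}$ and $\|P_v\|_W\ge\mu\|v\|_\infty$ whenever $\sum_yv_y=0$.

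Put $\gamma=\mu q_{\min}$, and note that $\gamma\le1$. By the Cramér–Wold theorem, some $\mu>0$ exists exactly when the $P_y$ are linearly independent. This is already necessary without noise.

The parameter $\mu$ can also be bounded through a confusion matrix. Take a one-hidden-layer network with a 1-Lipschitz activation, unit input weights, and output weights of $\ell_1$ norm at most $B$ per output. If its matrix $\mathsf C$ of class-wise mean outputs satisfies $\|\mathsf Cv\|_\infty\ge\lambda\|v\|_\infty$, one may take $\mu=\lambda/B$.

**Theorem 5.1 (Ratio Estimation under Unknown Noise).** *Let Assumptions 5.1–5.2 hold, let $\delta\in(0,1)$, and put $\varepsilon=C\sqrt{\log(2m/\delta)/n}$. With probability at least $1-\delta$, Algorithm 1 satisfies the following.*

*(a) If $s\le c\gamma$, then*
$$\|\hat q-q\|_\infty\le\frac C\mu\,\varepsilon^\alpha+\exp\big(-e^{c\gamma/s}\big),\qquad\alpha=\min\Big\{\frac12,\ c\gamma\log\frac\gamma s\Big\}.$$

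*(b) If $s\le c\gamma^{3/2}$, then*
$$\|\hat q-q\|_\infty\le\exp\Big(e^{C\gamma^{-1/2}\log(2/\gamma)}\Big)\,\varepsilon .$$

*The same bounds, with $\varepsilon=0$, apply to any two admissible pairs $(q,\nu)$ and $(\hat q,\hat\nu)$ that produce the same test distribution.*

The proof is in Appendix C. It estimates an entire function on rays at angle $\theta$ from the real axis. The noise contributes $s/\theta$ to its growth rate, and positivity and boundedness of the feature law limit the other contribution to $\theta^2$. Balancing the two gives $s^{2/3}$, which explains the threshold.

**Theorem 5.2 (Lower Bounds).** *Let $m=2$, $d=1$, $q_{\min}=1/4$ and $0<s\le\mu\le c$. In each case below, there are class-conditionals and two pairs $(q,\nu')$, $(q',\nu)$ satisfying Assumptions 5.1–5.2 with the stated property.*

*(a) If $s\ge C\mu^{3/2}$, then $P_q*\nu'=P_{q'}*\nu$ and $\|q-q'\|_\infty\ge\exp(-e^{C\mu/s})$.*

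*(b) If $n\le\exp(e^{c\mu^{-1/2}})$, then every estimator of the prior from $n$ test points has error at least*
$$(cs/\mu)^{C(1+\mu\log n)}$$
*with probability at least $1/4$ under one of the two pairs. This holds even if the class-conditionals are known.*

The proof is in Appendix D. Part (a) and Theorem 5.1 give Table 1. For $s\le c\mu$, the bound in (b) is at least $(s/\mu)^Cn^{-C\mu\log(\mu/s)}$. Its exponent matches the term $\gamma\log(\gamma/s)$ in Theorem 5.1(a).

Now take $s=c\gamma^{3/2}$, $\mu$ small, and the largest $n$ allowed in (b). The error is then at least $n^{-1/4}$. Thus the constant in Theorem 5.1(b) must be at least $\exp(e^{c\gamma^{-1/2}})$.

**Assumption 5.3 (Analytic Loss).** There are $a\in(0,1/2]$ and $B_\ell<\infty$ with the following property. For every $h\in\mathcal H$ and every $y$, the map $x\mapsto\ell(h(x),y)$ extends holomorphically to a neighborhood of $\{z\in\mathbb C^d:\|\operatorname{Im}z\|\le a\}$. On this set its modulus is at most $B_\ell(1+\|z\|)^2$.

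This covers cross-entropy and squared loss for a fixed network architecture with bounded parameters and tanh, sigmoid or softplus activations. Indeed, each layer is holomorphic and Lipschitz on a sufficiently thin tube around the real space.

**Theorem 5.3 (Overall True Risk).** *Let Assumptions 5.1–5.3 hold at every node, with $s\le c\gamma^{3/2}$. With probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|\hat{\mathcal R}(h)-\mathcal R(h)|\le C_\star\sqrt{\frac{\log(2mK/\delta)}n}.$$
*Every minimizer of $\hat{\mathcal R}$ therefore has excess true risk at most twice this bound. The constant $C_\star$ depends on $d,m,K,\gamma,a,B_\ell$, the clean laws and the priors. It does not depend on $n$, $\delta$ or the noise laws.*

The proof is in Appendix E.

## 6 Conclusions and Limitations

For bounded features and priors bounded away from zero, unknown independent additive noise causes no asymptotic error in ratio estimation up to a level of order $\gamma^{3/2}$. The exponent cannot be improved.

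These results are information-theoretic. Algorithm 1 is convex in each of its two arguments, but we give no polynomial-time implementation and report no experiments. The worst-case constants are very large, and our bounds on them differ by a factor $\log(2/\gamma)$ in the top exponent. The constant in Theorem 5.3 is not explicit. Corruptions that depend on the input, including image blur, are outside the model.

---

Appendix A discusses related work. Appendices B–E prove Proposition 3.1 and Theorems 5.1–5.3, in that order. Supporting lemmas follow the proofs that use them.

## A Related Work

**Relaxed label shift.** Azizzadenesheli et al. (2019), Dussap et al. (2023) and Lecestre (2025) bound the effect of changed class-conditionals or contamination. Their perturbations need not be convolutions, and their general bounds retain a misspecification term. Zhang et al. (2013) allow location-scale changes of the class-conditionals. Tachet des Combes et al. (2020) seek a representation in which exact label shift holds. In the example of Proposition 3.1, no informative representation has this property for all small noise laws at once.

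**Deconvolution with unknown noise.** Schwarz and Van Bellegem (2010) treat Gaussian noise of unknown variance. Gassiat et al. (2022) use entire characteristic functions to identify a signal with two dependent blocks when the noise has independent blocks. Their use of analytic structure is the closest precedent for our approach. Our noise has no such product structure, and the result holds in dimension one.

**Analytic tools.** Harmonic majorization and exponential tilting are classical. The logarithm behind our error floor is the one in the Markov–Bernstein inequality for the weight $e^{-|x|}$ (Nevai and Totik, 1986). Appendix D makes signed measures positive by convolution, in the spirit of Pólya's theorem on positive polynomials. Appendix E adapts the division method of Ehrenpreis and Malgrange; see Hörmander (1983, Chapter 16).

## B Proof of Proposition 3.1

The density $P_2$ and its derivative vanish at $\pm1$. Hence $P_1=P_2+\pi^{-2}P_2''$ as distributions on $\mathbb R$. Let $\beta$ be a smooth probability density supported in $[-s,s]$, and put $\tilde\beta=\beta+\pi^{-2}\beta''$. Then $\int\tilde\beta=1$ and $P_1*\beta=P_2*\tilde\beta$. Integrating $f$ against this identity gives (a).

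Let $U$ be the uniform density on $[-s,s]$. The measure
$$P_1*(U/2+\eta\beta)+P_2*(U/2-\eta\tilde\beta)$$
does not depend on $\eta$. For small $\eta>0$, both bracketed functions are nonnegative, with masses $1/2\pm\eta$. This gives (b). ∎

## C Proof of Theorem 5.1

**Sampling error.** For a measure of mass zero on the ball of radius 2, the supremum defining $\|\cdot\|_*$ can be restricted to $|b|\le2$. Symmetrization and contraction bound the expected empirical error by $C/\sqrt n$. McDiarmid's inequality and a union bound then show that, with probability at least $1-\delta$, all of $\|\hat P_y-P_y\|_*$ and $\|\hat Q-Q\|_*$ are at most $\varepsilon/4$.

Convolution with a probability measure does not increase $\|\cdot\|_*$. Since $(q,\nu)$ is feasible in Algorithm 1,
$$\|\sigma\|_*\le\varepsilon,\qquad\sigma:=P_{\hat q}*\hat\nu-P_q*\nu .\tag{1}$$
The rest of the proof uses only (1), and so also covers $\varepsilon=0$. Taylor's formula gives, for every unit vector $u$,
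$$\Big|\int g(u^\top x)\,d\sigma\Big|\le\Big(|g'(-2)|+\int_{-2}^2|g''|\Big)\|\sigma\|_* .\tag{2}$$

**Reduction to one dimension.** Assume $v=q-\hat q\ne0$. Put $t=\|v\|_\infty/q_{\min}$, $P=P_{\hat q}$ and $V=P_v/t$. Then $|V|\le P$ and $\|V\|_W\ge\gamma$. Project all measures onto a direction in which $\|V\|_W\ge\gamma/2$, keeping the same notation. With $A=(M_{\hat\nu}-M_\nu)/t$,
$$AM_P-M_VM_\nu=M_\sigma/t .$$
For $R\ge1$ and $|z|\le2R$, inequality (2) gives $|M_\sigma(z)|\le18R^2e^{4R}\varepsilon\le e^{7R}\varepsilon$. Thus, whenever $t>e^{10R}\varepsilon$, the following hypothesis holds.

> **(H)** $P$ is a probability measure on $[-1,1]$, and $V$ is a signed measure of mass zero with $|V|\le P$. The law $\nu$ is supported in $[-s,s]$, and $s\le1\le R$. The function $A$ is entire, and $E:=AM_P-M_VM_\nu$ satisfies $|E|\le e^{-3R}$ on $|z|\le2R$.

**Part (b).** Choose $\theta=c\sqrt\gamma\le1/4$ so that the bound in Lemma C.3 is below $\gamma/2$. Let $R=\theta^{-2-4/\theta}$. If $s\le\theta^3$, that lemma rules out (H). Hence $\|v\|_\infty\le t\le e^{10R}\varepsilon$, which proves (b).

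**Part (a).** We may assume $\varepsilon\le1$. Choose $\tau=c\gamma$ so that the bound in Lemma C.4 is below $\gamma/2$, and suppose $es\le\tau$. We have $|A(z)|\le(2/t)e^{s|z|}$. That lemma therefore gives
$$t\le\max\{e^{10R}\varepsilon,\ (s/\tau)^{\tau R}\}\qquad\text{whenever }1\le\tau R\le e^{\tau/s}.$$
Put $R_0=\frac1{20}\log(1/\varepsilon)$ and $\alpha_0=\min\{\frac12,\frac\tau{20}\log\frac\tau s\}$. If $\tau R_0\ge1$, take $R=\min\{R_0,e^{\tau/s}/\tau\}$. This yields $t\le\varepsilon^{\alpha_0}+\exp(-e^{\tau/s})$.

If $\tau R_0<1$, then $\varepsilon^{\alpha_0}\ge s/\tau$. Mollifying a Lipschitz function at scale $\sqrt\varepsilon$ in (2) gives $\|\sigma\|_W\le C\sqrt\varepsilon$ for the unprojected measure. Hence
$$\mu\|v\|_\infty\le\|P_v\|_W\le2s+C\sqrt\varepsilon\le C\varepsilon^{\alpha_0}.$$
Finally, $\log(\tau/s)\ge\frac12\log(\gamma/s)$ once $s/\gamma$ is small enough. This proves (a). ∎

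In the lemmas we write $z=x+iy$, since no labels occur. Under (H), put
$$\Lambda(x)=\log M_P(x),\qquad w(z)=\log^+(|A(z)|/2).$$
The function $\Lambda$ is convex with $|\Lambda'|\le1$. The function $w$ is continuous, nonnegative and subharmonic. On $|z|\le2R$, each of $|M_V(z)|$, $|M_P(z)|$ and $|E(z)|$ is at most $e^{\Lambda(x)}$, and $|M_\nu(z)|\le e^{s|x|}$. Therefore, on this disc,
$$w(z)\le s|x|+\Lambda(x)-\log|M_P(z)|,\qquad\text{and in particular }\ w(x)\le s|x| .\tag{3}$$

**Lemma C.1 (Smoothing).** *Under (H), suppose $|A|\le B$ on $|z|\le\rho$, where $1\le\rho\le R$. Then $\|V\|_W\le s+C(1+B)/\rho$.*

*Proof.* Fix a Schwartz probability density $\psi$ whose characteristic function $\chi$ is supported in $[-\frac12,\frac12]$. Put $\psi_\rho(x)=\rho\psi(\rho x)$. Define $k_A$ by
$$\int e^{i\xi x}k_A(x)\,dx=A(i\xi)\chi(\xi/\rho),$$
and define $k_E$ likewise. By Cauchy's estimates, $\xi\mapsto A(i\rho\xi)\chi(\xi)$ and its first three derivatives are bounded by $CB$. Thus $|k_A(x)|\le CB\rho(1+\rho|x|)^{-3}$, and $\int|xk_A|\le CB/\rho$. In the same way, $\int|xk_E|\le C/\rho$. Also $|\int k_A|=|A(0)|=|E(0)|\le1/\rho$.

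Comparing Fourier transforms gives $V*\nu*\psi_\rho=P*k_A-k_E$. Let $g$ be 1-Lipschitz with $g(0)=0$. Its integral against the right side has modulus at most
$$\Big|\int k_A\Big|+\int|xk_A|+\int|xk_E|\le C(1+B)/\rho .$$
Its integrals against $V$ and $V*\nu*\psi_\rho$ differ by at most $s+C/\rho$, because $|V|$ has mass at most one. ∎

**Lemma C.2 (Sector Bound).** *Let $0\le\theta\le1/4$ and $p=\pi/(\pi-2\theta)$. Suppose $w\le W$ on $|z|\le R$. Suppose also that $w(\pm re^{i\phi})\le b(r)$ for $|\phi|\le\theta$ and $r\le R$, with $b$ continuous. Then, for $0<y\le R$,*
$$w(\pm iy)\le\int_0^R\min\Big\{\frac ry,\frac yr\Big\}^pb(r)\frac{dr}r+2W\Big(\frac yR\Big)^p .$$

*Proof.* The map $z\mapsto(e^{-i\theta}z)^p$ sends the sector $\{\theta<\arg z<\pi-\theta,\ |z|<R\}$ onto the upper half-disc of radius $R^p$. It sends $iy$ to $iy^p$.

On the half-disc, $w$ is majorized by the sum of two harmonic functions. One is the half-plane Poisson integral of its bound on the diameter. The other is $W$ times the harmonic measure of the arc. At $iy^p$, their values are
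$$\frac{2p}\pi\int_0^R\frac{(ry)^p}{r^{2p}+y^{2p}}\,b(r)\frac{dr}r\qquad\text{and}\qquad\frac{4W}\pi\arctan\big((y/R)^p\big).$$
Since $2p\le\pi$, the claim follows. The lower sector is treated identically. ∎

**Lemma C.3 (Three-Halves Rigidity).** *Let (H) hold with $0<\theta\le1/4$, $s\le\theta^3$ and $R=\theta^{-2-4/\theta}$. Then $\|V\|_W\le C\theta^2$.*

*Proof.* Let $x_0$ be real and $h>0$, with $|x_0|+2h\le2R$. We average (3) over the circle $|z-x_0|=2h$. By subharmonicity, the mean of $\log|M_P|$ is at least $\Lambda(x_0)$. By convexity and symmetry of the circle, the mean of $\Lambda(x)-\Lambda(x_0)$ is at most $h[\Lambda'(x_0+2h)-\Lambda'(x_0-2h)]$.

The Poisson kernel is at most 3 on the disc of half the radius. Since $w\ge0$, we obtain
$$w(z)\le3s(|x_0|+2h)+3h\big[\Lambda'(x_0+2h)-\Lambda'(x_0-2h)\big]\quad\text{for }|z-x_0|\le h.\tag{4}$$

Taking $x_0=0$ and $h=R$ gives $w\le12R$ on $|z|\le R$. Taking $x_0=\pm r$ and $h=\theta r$ shows that Lemma C.2 applies with
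$$b(r)=5sr+3\theta r\kappa(r),\qquad\kappa(r)=\int_{\left||x|-r\right|\le2\theta r}\Lambda''(x)\,dx .$$
Since $\int\Lambda''\le2$, Fubini's theorem gives
$$\int_0^\infty\kappa(r)\frac{dr}r\le2\log\frac{1+2\theta}{1-2\theta}\le16\theta .$$
Now use $p-1\ge\theta/2$ and $r\min\{r/y,y/r\}^p\le y$. Lemma C.2 yields
$$\begin{aligned}w(\pm iy)&\le5sy\Big(\frac1{p+1}+\frac1{p-1}\Big)+48\theta^2y+24R(y/R)^p\\&\le63\,\theta^2y+24R(y/R)^p .\end{aligned}$$

On the first quadrant, consider the harmonic function
$$63\,\theta^2(x+y)+48R(|z|/R)^p\cos\big(p(\arg z-\pi/4)\big).$$
The cosine is at least $1/2$ there. This function therefore dominates $w$ on the boundary of the quarter-disc of radius $R$, and hence inside it. The other quadrants are treated in the same way.

For $\rho=\theta^{-2}$ we have $R(\rho/R)^p\le\rho(\rho/R)^{\theta/2}=1$. Thus $|A|\le C$ on $|z|\le\rho$, and Lemma C.1 completes the proof. ∎

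**Lemma C.4 (Rigidity under a Growth Bound).** *Let (H) hold, with $es\le\tau\le1$ and $1\le\tau R\le e^{\tau/s}$. Suppose $|A(z)|\le2(\tau/s)^{\tau R}e^{s|z|}$ for all $z$. Then $\|V\|_W\le C\tau$.*

*Proof.* Put $\lambda=\tau/s\ge e$. On $|z|=\lambda R$ we have $w\le2\tau R\log\lambda$. On $[-R,R]$, (3) gives $w\le\tau R$.

Let $g(z)=\log|z/R+\sqrt{z^2/R^2-1}|$ be the Green function of the complement of $[-R,R]$. It is at least $\log\lambda$ on $|z|=\lambda R$, and at most 1 on $|z|\le R$. The maximum principle gives $w\le\tau R(1+2g)$ on $|z|\le\lambda R$. Hence $w\le3\tau R$ on $|z|\le R$.

Apply Lemma C.2 with $\theta=0$ and $b(r)=sr$:
$$w(\pm iy)\le sy\big(\tfrac12+\log(R/y)\big)+6\tau y\le1+8\tau y .$$
The last step uses $s\log(\tau R)\le\tau$ and $sy\log(1/(\tau y))\le s/\tau\le1$. The maximum principle in each quarter-disc now gives $w\le1+8\tau(|x|+|y|)$. Apply Lemma C.1 with $\rho=1/\tau$. ∎

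## D Proof of Theorem 5.2

### D.1 Common Construction

Fix integers $N\ge1$ and $I\in\{0,2,3,\dots\}$. Put $L=\sum_{j\le N}1/j$ and $J=\lceil10^5L^2\rceil$. Let $G$ be the density of
$$\sum_{j=1}^N\sum_{l=1}^J\frac{U_{jl}}j+\sum_{l=1}^I\frac{U_l}N ,$$
where all variables are independent and uniform on $[-1,1]$. This density is even, log-concave and of class $C^{NJ-2}$. Its support is $[-B_0,B_0]$, with $B_0=JL+I/N$. In this appendix,
$$\Lambda=\log M_G,\quad S^2=2J+\frac I{N^2},\quad\tau_j=\frac{|y|}{\sqrt{j^2+x^2}},\quad\Phi(x,y)=\prod_{j=1}^N\Big(1+\frac{\tau_j^2}3\Big).$$

Each part chooses a real odd polynomial $A$ of degree at most $D\le NJ/4$, with $A'(0)=L$. The odd function $V_0=A(-\partial)G$ then satisfies $M_{V_0}=AM_G$ and $\int tV_0(t)\,dt=L$. Each part also supplies an odd function $V_1$ and a law $\nu_0$ such that
$$|V_1|\le C_1\,\nu_0*G\tag{5}$$
for an absolute constant $C_1\ge1$.

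Given $b>0$, let $U_b$ be the uniform density on $[-b,b]$. Let $\beta$ be the density of the average of $D+2$ independent draws from $U_b$. Differentiating one convolution factor at a time gives $\|\beta^{(k)}\|_\infty\le((D+2)/b)^{k+1}$ for $k\le D$. Define
$$\nu=\frac{\nu_0*\beta+U_b}2,\qquad g=\frac{A(-\partial)\beta}{2C_1},\qquad\eta=\min\Big\{\frac14,\frac1{8b\|g\|_\infty}\Big\},$$
$$\nu'=\nu+2\eta g,\qquad P_{1,2}=\nu*G\pm\frac{V_1*\beta}{2C_1}.$$
The function $g$ has integral zero and is supported in $[-b,b]$, so $\nu'$ is a probability density. By (5), so are $P_1$ and $P_2$. Their means differ by $C_1^{-1}\int tV_1$, which is a lower bound on their separation. For $q=(\frac12,\frac12)$ and $q'=(\frac12+\eta,\frac12-\eta)$,
$$P_{q'}*\nu-P_q*\nu'=\frac\eta{C_1}(V_1-V_0)*\beta*\nu .\tag{6}$$

### D.2 Part (a)

Take $I=0$, $D=N$ and
$$A(z)=\frac1{2i}\Big[\prod_{j\le N}\Big(1+\frac{iz}j\Big)-\prod_{j\le N}\Big(1-\frac{iz}j\Big)\Big].$$
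We have $|1\pm iz/j|\le(1+x^2/j^2)^{1/2}(1+\tau_j)$. The product formula for $\sinh$ then gives $|A(z)|\le e^{\pi|x|/2}\prod_j(1+\tau_j)$. There are three cases.

- If $\max\{|x|,|y|\}\le N$, then $\prod_j(1+\tau_j)\le e^{L|y|}\le e^{(1+|x|)/2}\Phi^{J/4}$, by Lemma D.1.
- If $|x|>N$, then $1+\tau_j\le2(1+\tau_j^2/3)$ gives $\prod_j(1+\tau_j)\le e^{|x|}\Phi^{J/4}$.
- If $|y|>N\ge|x|$, then every $\tau_j\ge2^{-1/2}$, so $1+\tau_j\le(1+\tau_j^2/3)^{J/4}$.

Thus $|A|\le e^{1+3|x|}\Phi^{J/4}$ everywhere. Lemma D.2(ii) gives
$$|V_0(t)|\le CS^{-1}e^{\Lambda(x)+4|x|-xt}\qquad\text{for all real }x,t .$$
For $0\le t\le B_0$, choose $x$ with $\Lambda'(x)=t-4$. Since $\Lambda'(1)\ge J(\coth1-1)>4$, we have $x\ge-1$. Hence $4|x|-xt\le8-x(t-4)$, and Lemma D.2(i) gives $|V_0(t)|\le CG(t-4)$. By symmetry, (5) holds with $V_1=V_0$ and $\nu_0=(\delta_{-4}+\delta_4)/2$. By (6), the two test distributions coincide.

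Take $b=1$, so that both noise laws are supported in $[-5,5]$. Choose the least $N$ with $L\ge5C_1\mu/s$. Then $L\le6C_1\mu/s$. Rescale the real line by the factor $s/5$. The noise level becomes $s$, and the separation is at least $Ls/(5C_1)\ge\mu$. The features are bounded by
$$(JL+5)s/5\le C\mu^3/s^2,$$
which is at most 1 when $s\ge C\mu^{3/2}$.

The absolute values of the coefficients of $A$ sum to at most $\prod_j(1+1/j)=N+1$. Thus $\eta\ge\frac18(N+2)^{-N-2}$. Since $N\le e^L$, this is at least $\exp(-e^{C\mu/s})$. ∎

### D.3 Part (b)

Take $D=\lceil150LN\rceil$. Let $A$ be the degree-$D$ Taylor polynomial at zero of
$$F(z)=\sin(Lz)\prod_{j\le N}\Big(\frac{\sin(z/j)}{z/j}\Big)^{24}.$$
Inequality (8) below, with $x$ and $y$ exchanged, gives $|F(z)|\le e^{25L|y|}\Phi(y,x)^{-12}$. By Cauchy's estimates, the $k$th Taylor coefficient has modulus at most $e^{100LN}(4N)^{-k}$. Hence $|A-F|\le e^{100LN}2^{-D}\le e^{-N}$ on $|z|\le2N$.

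We claim that $|A(z)|\le Ce^{-|x|/2}\Phi(x,y)^{J/4}$ whenever $|x|\le N$.

- If $|y|\le N$, the second inequality of Lemma D.1 gives $|A|\le Ce^{26L|y|-|x|}$. The first inequality of that lemma then gives the claim.
- If $u=|y|/N>1$, the growth bound for a polynomial outside $|z|\le2N$ gives $|A(z)|\le2e^{50LN}u^D$. On the other hand, $\Phi\ge(1+u^2/6)^N\ge(eu)^{N/7}$. Thus $\Phi^{J/4}\ge(eu)^{3000LN}$, which suffices.

Put $t_1=\Lambda'(N)$. For $|t|\le t_1$, Lemma D.2 with $\Lambda'(x)=t$ gives $|V_0(t)|\le C_1G(t)$. So (5) holds with $V_1=V_0\mathbf 1_{[-t_1,t_1]}$ and $\nu_0=\delta_0$. Taking $x=\pm N$ in Lemma D.2(ii) gives
$$\|V_1-V_0\|_1\le Ce^{\Lambda(N)-N\Lambda'(N)}\le Ce^{-cI}.\tag{7}$$
For the last step, note that $x\Lambda'(x)-\Lambda(x)$ is a sum of nonnegative contributions from the independent summands. At $x=N$, each summand $U_l/N$ contributes the same positive absolute constant.

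We now choose the parameters. Let $N$ be least with $NL\ge C_2(1+\mu\log n)$, where $C_2$ is a large absolute constant. Then $D\le C(1+\mu\log n)$. Put
$$B=\frac L{2C_1\mu},\qquad I=\lceil NB/4\rceil,\qquad b=sB .$$
Since $L\le1+\log N$, the restrictions on $n$ and $\mu$ ensure $J\le1/(8C_1\mu)$. This means $JL\le B/4$, and so $B_0+b\le B$. For small $\mu$, (7) also gives $\int tV_1\ge L-CBe^{-cB}\ge L/2$.

Rescale the line by $1/B$. The features then lie in $[-1,1]$, the noise level is $s$, and the separation is at least $\mu$. The coefficient bounds, before rescaling, give
$$b\|g\|_\infty\le(D+2)e^{100LN}\sum_{k\le D}\Big(\frac{D+2}{4Nb}\Big)^k\le(C\mu/s)^D .$$
Hence $\eta/2\ge(cs/\mu)^D$.

Finally, $I\ge C_2(1+\log n)/(8C_1)$. By (6) and (7), the test distributions are within $1/(2n)$ in total variation if $C_2$ is large enough. Their $n$-fold products are within $1/2$. By Le Cam's two-point argument, every estimator errs by at least $\eta/2$ with probability at least $1/4$ under one of them. ∎

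### D.4 Supporting Lemmas

**Lemma D.1 (Product Bounds).** *If $\max\{|x|,|y|\}\le N$, then*
$$\Phi(x,y)^{J/4}\ge e^{26L|y|-(1+|x|)/2},\qquad\Phi(y,x)^{12}\ge e^{|x|-1-|y|}.$$

*Proof.* Let $T=\lceil\max\{1,|x|,|y|\}\rceil\le N$. Each of the first $T$ factors of $\Phi(x,y)$ is at least $1+y^2/(6T^2)\ge e^{y^2/(12T^2)}$. Also $T\le1+|x|+|y|$. Therefore, for $0<\kappa\le1$,
$$12\log\Phi(x,y)\ge y^2/T\ge2\kappa|y|-\kappa^2T\ge\kappa|y|-\kappa^2(1+|x|).$$
For the first claim, take $\kappa=1/(52L)$ and use $J/48\ge1352L^2$ together with $\Phi\ge1$. For the second, take $\kappa=1$ and exchange $x$ and $y$. ∎

**Lemma D.2 (Tilting Bounds).** *Fix a real number $x$.*

*(i) We have $G(\Lambda'(x))\ge e^{\Lambda(x)-x\Lambda'(x)}/(8S)$.*

*(ii) If $|A(x+iy)|\le\omega\,\Phi(x,y)^{J/4}$ for all $y$, then for all $t$,*
$$|V_0(t)|\le C\omega(1+|x|)S^{-1}e^{\Lambda(x)-xt}.$$

*Proof.* The tilted density $G(t)e^{xt-\Lambda(x)}$ is log-concave, with mean $\Lambda'(x)$. It is the density of a sum of independent variables with the same ranges as before, so its variance is at most $S^2$. A log-concave density on $\mathbb R$ with variance one is at least $1/8$ at its mean (Lovász and Vempala, 2007, Lemma 5.5). This proves (i).

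For $U$ uniform on $[-1,1]$, we have $M_U(z)=\sinh(z)/z$. Use the elementary inequalities $x^2/\sinh^2x\le3/(3+x^2)$ and $\sin^2y\le3y^2/(3+y^2)$. The product of their right sides is at most $3y^2/(3+x^2+y^2)$. Hence
$$\frac{|M_U(x+iy)|^2}{M_U(x)^2}=\frac{x^2+\frac{x^2}{\sinh^2x}\sin^2y}{x^2+y^2}\le\frac{3+x^2}{3+x^2+y^2}\le\Big(1+\frac{y^2}{3(1+x^2)}\Big)^{-1}.\tag{8}$$
It follows that $|M_G(x+iy)|\le e^{\Lambda(x)}\Phi^{-J/2}(1+\tau_N^2/3)^{-I/2}$. By the hypothesis of (ii) and Bernoulli's inequality,
$$|(AM_G)(x+iy)|\le\frac{\omega e^{\Lambda(x)}}{(1+J\tau_1^2/12)(1+I\tau_N^2/6)}\le\omega e^{\Lambda(x)}\Big(1+\frac{S^2y^2}{24(1+x^2)}\Big)^{-1}.$$
Insert this into the inversion formula $V_0(t)e^{xt}=\frac1{2\pi}\int(AM_G)(x+iy)e^{-iyt}\,dy$ to obtain (ii). ∎

## E Proof of Theorem 5.3

Apply Theorem 5.1(b) at every node with failure probability $\delta/K$, and let $\varepsilon$ be the resulting sampling error. Fix a node and drop its index. In this proof, $C_\star$ may change from line to line, with the dependence allowed in the theorem.

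Write $\varphi_\sigma(\zeta)=\int e^{i\zeta^\top x}d\sigma$ for $\zeta\in\mathbb C^d$. Put $P=P_q$ and $\xi=\hat\nu-\nu$. By (1) and Theorem 5.1(b),
$$\|P*\xi\|_*\le\varepsilon+\|\hat q-q\|_1\le C_\star\varepsilon .$$

**Step 1: complex frequencies.** Let $\sigma$ have mass zero and be supported in the ball of radius 2. For real $t$, (2) gives $|\varphi_\sigma(t)|\le C(1+\|t\|)^2\|\sigma\|_*$.

Multiply $e^{i\zeta^\top x}$ by a fixed smooth cutoff that equals one on this ball and vanishes outside radius 3. The Fourier transform of the product is bounded by $C_\star(1+\|\zeta\|)^{d+3}e^{3\|\operatorname{Im}\zeta\|}(1+\|t\|)^{-d-3}$. Fourier inversion then gives
$$|\varphi_\sigma(\zeta)|\le C_\star(1+\|\zeta\|)^{d+3}e^{3\|\operatorname{Im}\zeta\|}\|\sigma\|_* .\tag{9}$$

**Step 2: $\varphi_P$ is not uniformly small on large balls.** Put $\kappa=a/32$. We claim that there is $T<\infty$, depending only on $P$ and $\kappa$, such that every real $t$ has a real $t'$ with
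$$\|t'-t\|\le\kappa\|t\|+T,\qquad|\varphi_P(t')|\ge e^{-\kappa\|t\|}.\tag{10}$$
For $\|t\|\le T$ one can take $t'=0$. If the claim fails, there are $t_j$ with $\|t_j\|\to\infty$ such that $|\varphi_P|<e^{-\kappa\|t_j\|}$ on the real ball of radius $\kappa\|t_j\|$ about $t_j$. Passing to a subsequence, we may assume $t_j/\|t_j\|\to u$.

For large $j$, this ball contains $ru$ whenever $|r-\|t_j\||\le\kappa\|t_j\|/2$. Each such interval contributes at least $c\kappa^2$ to
$$\int_{\mathbb R}\frac{\log(1/|\varphi_P(ru)|)}{1+r^2}\,dr .$$
The integrand is nonnegative, so the integral diverges. But this logarithmic integral is finite for every nonzero entire function of exponential type that is bounded on $\mathbb R$ (Koosis, 1988, Chapter III). The function $r\mapsto\varphi_P(ru)$ is of this kind, which proves (10).

**Step 3: division by $\varphi_P$.** Let $\|\operatorname{Im}\zeta\|\le1$ and $t=\operatorname{Re}\zeta$. Choose $t'$ from (10), and put $r=\kappa\|t\|+T+1$. Consider the complex disc $\{t'+\lambda(\zeta-t'):|\lambda|\le2\}$. On it, $|\varphi_P|\le e^{2r}$, and (9) gives
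$$|\varphi_P\varphi_\xi|\le W:=C_\star\varepsilon(1+\|t\|+3r)^{d+3}e^{6r}.$$
The nonnegative subharmonic function $\log^+(|\varphi_\xi|/W)$ is therefore at most $2r-\log|\varphi_P|$. By subharmonicity of $\log|\varphi_P|$ and (10), its mean on $|\lambda|=2$ is at most $2r+\kappa\|t\|$. Its value at $\lambda=1$ is at most three times that mean. Hence
$$|\varphi_\xi(\zeta)|\le We^{6r+3\kappa\|t\|}\le C_\star\varepsilon\,e^{16\kappa\|t\|}=C_\star\varepsilon\,e^{a\|t\|/2}.$$

Now put
$$\sigma_y=\hat P_y*\hat\nu-P_y*\nu=(\hat P_y-P_y)*\hat\nu+P_y*\xi .$$
The preceding bound and (9) show that $|\varphi_{\sigma_y}(\zeta)|\le C_\star\varepsilon e^{a\|\operatorname{Re}\zeta\|/2}$ for $\|\operatorname{Im}\zeta\|\le1$. By Cauchy's estimates, the derivatives of $\varphi_{\sigma_y}$ of order at most $2d+4$ satisfy the same bound at real points.

**Step 4: the loss.** Write $\ell(h(x),y)=(1+x^\top x)^{d+2}g(x)$. For $\|\operatorname{Im}z\|\le a$, we have $\operatorname{Re}(1+z^\top z)\ge\frac34+\|\operatorname{Re}z\|^2$. Thus $g$ is holomorphic on this tube, with $|g(z)|\le C_\star(1+\|\operatorname{Re}z\|)^{-2d-2}$.

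Shifting the contour in the Fourier integral gives $g(x)=\int\check g(t)e^{it^\top x}dt$, with $|\check g(t)|\le C_\star e^{-a\|t\|}$ uniformly in $h$ and $y$. Therefore
$$\Big|\int\ell(h(x),y)\,d\sigma_y\Big|=\Big|\int\check g(t)\,(1-\Delta)^{d+2}\varphi_{\sigma_y}(t)\,dt\Big|\le C_\star\varepsilon .$$

The node's term in $\hat{\mathcal R}(h)$ equals $\sum_y\hat q_y\int\ell(h(x),y)\,d(\hat P_y*\hat\nu)$. The loss is uniformly bounded on the ball of radius 2, so replacing $\hat q$ by $q$ costs a further $C_\star\varepsilon$. Summing over the nodes proves the theorem. ∎
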